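# The Guaranteed Coverage of Wald Model Confidence Sets in Stochastic Discrete Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

**Purpose** - We ask what probability of retaining an optimal alternative is guaranteed, over all means and any number of alternatives, by the Model Confidence Set that combines level-$\alpha$ Wald tests with elimination of the largest sample mean.

**Design/methodology/approach** - We work with Gaussian sample means and known covariance. For a fixed number $m$ of alternatives and a consistent covariance estimator, this is the large-sample limit of the procedure, uniformly in the means.

**Findings** - Under independent sampling, the guarantee is exactly $(1-\alpha)/2$. Under exchangeable sampling, it never exceeds a universal constant between $0.948$ and $0.949$, and it equals this constant for all sufficiently small $\alpha$. With unrestricted covariance, it is zero for $m\ge5$, and the best guarantee attainable by any elimination rule is exactly $(2-\alpha)/m$.

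**Research limitations/implications** - The threshold on $\alpha$ in the exchangeable case is not explicit.

**Practical implications** - Lowering $\alpha$ cannot produce a 95% guarantee. Under exchangeable sampling, also multiplying the critical values by a constant can. In a Gaussian one-factor model with $m$ tied alternatives and $n\to\infty$ simulations, Ledoit–Wolf shrinkage toward the identity retains a given optimum with probability at most $n/m+o(1)$.

**Originality/Value** - To our knowledge, these are the first exact worst-case coverage probabilities for this procedure, and the first lower bounds that hold uniformly in the means and in the number of alternatives.

**Keywords:** Stochastic discrete optimization; Model confidence set; Least favourable configuration; Truncated Gaussian mixture; Shrinkage estimation

## 1 Introduction

The sample average approximation of a discrete optimization problem (Kleywegt *et al.*, 2002) returns the alternative with the smallest simulated mean. Martinoli *et al.* (2026), extending Seri *et al.* (2021), propose to accompany it with a Model Confidence Set (MCS; Hansen *et al.*, 2011). Their procedure tests equality of the remaining means with a Wald statistic and, after each rejection, discards the largest sample mean. For fixed means, the resulting set asymptotically contains all the optima with probability at least $1-\alpha$.

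In that limit, every inferior alternative is infinitely many standard errors away from the optimum. In a large optimization problem, many alternatives may be only a few standard errors away. We therefore ask: *what coverage does the procedure guarantee, whatever the means and however many alternatives there are?*

For subset selection rules, this is the classical question of the least favourable configuration (Gupta, 1965; see also Futschik and Pflug, 1995). Confidence sets that remain valid under near ties have been constructed by Mogstad *et al.* (2024), Zhang *et al.* (2024) and Kim and Ramdas (2025), using other statistics. For the MCS itself, the closest earlier contributions are two warnings. Hansen *et al.* (2011) observe that a rejection by a quadratic-form test need not identify an inferior model, and introduce a coherency condition linking the test to the elimination rule. Kim and Ramdas (2025) stress that the sets being tested depend on the data. Neither work determines how much coverage is lost, or whether any survives as the number of alternatives grows.

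We answer the question for the three covariance structures that appear in Martinoli *et al.* (2026), with Gaussian sample means and known covariance.

First, under independent sampling with arbitrary variances, exactly half of the nominal coverage survives.

Second, under exchangeable sampling, which is their baseline Monte Carlo design, the guarantee stops depending on $\alpha$ once $\alpha$ is small. It then equals a constant in $(0.948,0.949)$, and no value of $\alpha$ does better. This is our main result. The constant is determined by an extremal problem for the variance of a truncated Gaussian mixture.

Third, under common sampling with unrestricted covariance, no elimination rule has a better guarantee than keeping a randomly chosen pair until the last test.

We also show that, in their Gaussian one-factor design with all means tied, the linear shrinkage estimator of Ledoit and Wolf (2004) gives vanishing coverage when $n\to\infty$ and $m/n\to\infty$.

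Sections 2 and 3 set out the notation and the framework. Section 4 states the results, and Section 5 evaluates the constant. Conclusions are in Section 6 and the remaining proofs in Section 7.

## 2 Notation

We write $\mathbf u$ for a vector of ones, $\mathbf I$ for the identity matrix, and $\mathbf x_{\mathcal M}$, $\boldsymbol\Sigma_{\mathcal M}$ for the restrictions of a vector and a matrix to an index set $\mathcal M$. The letter $Z$, with or without indices, denotes a standard normal variable, with density $\varphi$ and distribution function $\Phi$. For $\alpha\in(0,1)$, $q_k$ is the $(1-\alpha)$-quantile of $\chi^2_k$, and $q_0:=0$. We put $x_+:=\max\{x,0\}$ and

$$\psi_1(u):=\mathbb E(u-Z)_+=u\Phi(u)+\varphi(u),\qquad \psi_2(u):=\mathbb E(u-Z)_+^2=\Phi(u)+u\psi_1(u).$$

## 3 The Context

### 3.1 Definitions

We observe $\mathbf X\sim\mathcal N(\boldsymbol\theta,\boldsymbol\Sigma)$ in $\mathbb R^m$, where $m\ge 2$ and $\boldsymbol\Sigma$ is known and positive definite. The solution set is $\mathcal M^\star:=\arg\min_i\theta_i$. The Wald statistic for equality of the means in $\mathcal M$ is

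$$W_{\mathcal M}=\min_{c\in\mathbb R}(\mathbf X_{\mathcal M}-c\mathbf u)'\boldsymbol\Sigma_{\mathcal M}^{-1}(\mathbf X_{\mathcal M}-c\mathbf u)=\max_{\mathbf a\neq\mathbf 0,\ \mathbf a'\mathbf u=0}\frac{(\mathbf a'\mathbf X_{\mathcal M})^2}{\mathbf a'\boldsymbol\Sigma_{\mathcal M}\mathbf a},\tag{1}$$

with $W_{\mathcal M}=0$ for singletons. It is nondecreasing in $\mathcal M$.

The set $\mathcal M$ is *accepted* if $W_{\mathcal M}\le\kappa\,q_{|\mathcal M|-1}$. The original procedure has $\kappa=1$, which we assume unless stated otherwise. Starting from $\{1,\dots,m\}$, the largest $X_i$ is removed until an accepted set $\widehat{\mathcal M}$ is reached. Writing $\mathcal M(r):=\{j:X_j\le r\}$, we have

$$i\in\widehat{\mathcal M}\iff \mathcal M(r)\text{ is accepted for some }r\ge X_i.\tag{2}$$

Let $\mathcal S$ be a class of covariance matrices, possibly of different sizes. The *guaranteed coverage* and the *guaranteed strong coverage* are

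$$\pi(\mathcal S):=\inf_{\boldsymbol\Sigma\in\mathcal S}\inf_{\boldsymbol\theta}\min_{i\in\mathcal M^\star}\mathbb P\{i\in\widehat{\mathcal M}\},\qquad \pi^{s}(\mathcal S):=\inf_{\boldsymbol\Sigma\in\mathcal S}\inf_{\boldsymbol\theta}\mathbb P\{\mathcal M^\star\subseteq\widehat{\mathcal M}\}.$$

An arbitrarily small decrease of $\theta_i$ makes an optimum $i$ unique, and the law of $\mathbf X$ is continuous in total variation. Hence $\pi(\mathcal S)$ is also the infimum of the weak coverage $\mathbb P\{\mathcal M^\star\cap\widehat{\mathcal M}\ne\emptyset\}$.

### 3.2 Estimation

In practice, $\mathbf X$ is replaced by $\sqrt n\,\widehat{\boldsymbol\mu}$, where $\widehat{\boldsymbol\mu}$ is the average of $\mathbf x_1,\dots,\mathbf x_n$, and $\boldsymbol\Sigma_{\mathcal M}$ is replaced by an estimator $\widehat{\boldsymbol\Sigma}_{\mathcal M}$. Consider the following assumptions.

**A1** The vectors $\mathbf x_j-\boldsymbol\mu$ are i.i.d. Their law does not depend on $\boldsymbol\mu$ and has mean zero and positive definite covariance $\boldsymbol\Sigma$.

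**A2** Each $\widehat{\boldsymbol\Sigma}_{\mathcal M}$ is a function of the centered observations $\mathbf x_j-\widehat{\boldsymbol\mu}$ and converges in probability to $\boldsymbol\Sigma_{\mathcal M}$.

**Proposition 1.** *Fix $m$ and assume A1 and A2. As $n\to\infty$, the total variation distance between the law of the estimated set and the law of $\widehat{\mathcal M}$ under $\mathcal N(\sqrt n\boldsymbol\mu,\boldsymbol\Sigma)$ tends to zero, uniformly in $\boldsymbol\mu\in\mathbb R^m$.*

Thus $\pi(\mathcal S)$ is also the infimum over $\mathcal S$ of the limiting worst-case coverage of the estimated set.

## 4 The Coverage of the Confidence Sets

### 4.1 The Case of Independent Sampling

Let $\mathcal S_{\rm ind}$ consist of the positive definite diagonal matrices of all sizes.

**Theorem 2.** *For every $\alpha\in(0,1)$, $\pi(\mathcal S_{\rm ind})=(1-\alpha)/2$.*

### 4.2 The Case of Exchangeable Sampling

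Let $\mathcal S_{\rm ex}$ consist of the positive definite matrices $b^2\mathbf I+\rho\,\mathbf u\mathbf u'$ of all sizes. The procedure only uses differences of coordinates, so we may take $\boldsymbol\Sigma=\mathbf I$.

For $\delta,N>0$, let $v_{\delta,N}(r)$ be the variance of the density proportional to

$$\big[\varphi(x)+N\varphi(x-\delta)\big]\,1\{x\le r\}.$$

Call $(t,\delta,N)$ *feasible* if $v_{\delta,N}(r)\ge\kappa$ for all $r\ge t$, and define

$$\tau_\kappa:=\inf\{t:(t,\delta,N)\text{ is feasible for some }\delta,N>0\}.$$

**Theorem 3.** *Let $\kappa\ge1$.*

*(i) We have $\sqrt\kappa+\sqrt{\kappa-1}\le\tau_\kappa<\infty$.*

*(ii) For every $\alpha\in(0,1)$, $\pi(\mathcal S_{\rm ex})\le\Phi(\tau_\kappa)$ and $\pi^s(\mathcal S_{\rm ex})=0$.*

*(iii) There is $\alpha_0(\kappa)>0$ such that*

$$\pi(\mathcal S_{\rm ex})=\Phi(\tau_\kappa)\qquad\text{for all }\alpha\le\alpha_0(\kappa).$$

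*(iv) We have $1.63<\tau_1\le1.635$, and hence $0.948<\Phi(\tau_1)<0.949$.*

**Remark 4.** *(i)* The level disappears because $q_{k-1}/k\to1$. With many alternatives, the test essentially compares the empirical variance of the remaining sample means with $\kappa$.

*(ii)* For $\kappa=1$, let one alternative in 27 be optimal and let the others have $\theta_j=\min_i\theta_i+3.815$. Section 5 and the proof of part (ii) show that the limit superior of the coverage, as $m\to\infty$, is below $0.949$ for every $\alpha$.

*(iii)* By parts (i) and (iii), any guarantee below one can be reached with $\kappa$ and $\alpha$ not depending on $m$. For instance, $\kappa=2$ and $\alpha\le\alpha_0(2)$ give $\pi(\mathcal S_{\rm ex})>0.99$.

*(iv)* We do not compute $\alpha_0(1)$, and we do not know whether it exceeds $0.05$. For general $\alpha$, Theorems 2 and 3 give only $(1-\alpha)/2\le\pi(\mathcal S_{\rm ex})\le\Phi(\tau_1)$. Some restriction on $\alpha$ is needed for equality, because two tied alternatives give coverage $1-\alpha/2$.

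### 4.3 The Case of Common Sampling

Let $\mathcal S_m$ consist of all positive definite $(m\times m)$-matrices. Here we keep the Wald tests but allow any *elimination rule*. This means any measurable, possibly randomized, choice of the element to remove from a rejected set, which may depend on $\mathbf X$, $\boldsymbol\Sigma$, $\alpha$ and the earlier steps.

**Theorem 5.** *Let $\alpha\in(0,1)$ and $m\ge2$.*

*(i) The maximum of $\pi(\mathcal S_m)$ over all elimination rules is $(2-\alpha)/m$. It is attained by drawing a pair uniformly at random, eliminating the other alternatives first, and then eliminating the larger member of the pair.*

*(ii) If the largest sample mean is eliminated and $m\ge5$, then $\pi(\mathcal S_m)=0$.*

### 4.4 The Effect of Linear Shrinkage

Proposition 1 keeps $m$ fixed, whereas shrinkage is meant for $m\ge n$. For a set of $k$ alternatives, let $\widetilde{\mathbf x}_j\in\mathbb R^k$ be the centered observations and let $\widehat{\boldsymbol\Sigma}_0:=n^{-1}\sum_j\widetilde{\mathbf x}_j\widetilde{\mathbf x}_j'$. The estimator of Ledoit and Wolf (2004) is

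$$\widehat{\boldsymbol\Sigma}=\Big(1-\frac{\widehat\beta^2}{\widehat\delta^2}\Big)\widehat{\boldsymbol\Sigma}_0+\frac{\widehat\beta^2}{\widehat\delta^2}\,\overline\sigma^2\mathbf I,$$

where

$$\overline\sigma^2=\frac{\operatorname{tr}\widehat{\boldsymbol\Sigma}_0}{k},\quad\widehat\delta^2=\frac{\|\widehat{\boldsymbol\Sigma}_0-\overline\sigma^2\mathbf I\|_F^2}{k},\quad\widehat\beta^2=\min\Big\{\widehat\delta^2,\frac1{kn^2}\sum_{j=1}^n\|\widetilde{\mathbf x}_j\widetilde{\mathbf x}_j'-\widehat{\boldsymbol\Sigma}_0\|_F^2\Big\}.$$

As in Martinoli *et al.* (2026), it is recomputed at each step.

**Theorem 6.** *Let the $j$-th observation on alternative $i$ be $a\xi_j+b\xi_{ij}$, where $a,b>0$ are fixed and all the $\xi$'s are independent standard normal, so that every alternative is optimal. Fix $\alpha$ and use the estimator above. As $n\to\infty$, along any sequence $m=m_n$,*

$$\mathbb P\{1\in\widehat{\mathcal M}\}\le\frac nm+o(1).$$

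## 5 Numerical Evaluation of the Constant

This section proves Theorem 3(iv). It uses Lemmas 7 and 8 and the functions $h_{r,c}$, $f$, $D$, $w$ and $R$ of Section 7, with $\kappa=1$. Explicitly,

$$w(u)=(u-1)^2\Phi(u)+(u-2)\varphi(u),\qquad w'(u)=2(u-1)\Phi(u)+2\varphi(u).$$

*Table I: Values used in the computation.*

| $u$ | $-2.18$ | $-0.05$ | $-0.025$ | $1.63$ | $1.635$ |
|---|---|---|---|---|---|
| $\Phi(u)$ | 0.0146287 | 0.4800612 | 0.4900275 | 0.9484493 | 0.9489755 |
| $\varphi(u)$ | 0.0370629 | 0.3984439 | 0.3988176 | 0.1056748 | 0.1048158 |

Put $\eta:=w'/w$ and $I:=[-0.05,-0.025]$. On $I$, $-w$ increases from $0.28754$ to $0.29277$. At the endpoints, $\eta(-0.05)\approx0.7346$ and $\eta(-0.025)\approx0.7068$. On $[3.76,3.79]$, $w(u)$ and $w'(u)$ are within $3\cdot10^{-4}$ of $(u-1)^2$ and $2(u-1)$.

*Upper bound.* Take $t=1.635$ and $\delta=3.815$. Since $\eta(3.765)\approx0.7234$ and $\eta(3.79)\approx0.7169$, some $u\in I$ satisfies $\eta(\delta+u)=\eta(u)$. For the weight $N^*:=-w(\delta+u)/w(u)\in(26,28)$, the function $R$ has a double zero at $\delta+u$. Also $R(t)\ge0.344-28\cdot0.007>0$, while $R<0$ near $-\infty$. As $R$ has at most three zeros, $R\ge0$ on $[t,\infty)$. Since $w>0$ there, the weight $N=26$ gives $R>0$ on $[t,\infty)$.

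For $N=26$, the integrals $\int_{-\infty}^t(t-x)^kf(x)\,dx$ with $k=0,1,2$ are $1.32932$, $1.79087$ and $3.74426$. Thus $v_{\delta,N}(t)\approx1.0017$ and $D(t)>0$.

For fixed $c$, the function $r\mapsto\int h_{r,c}f$ decreases only on $(c-1,c+1)$. Its minimum over $[t,\infty)$ is therefore either its value at $t$, which is at least $D(t)$, or $R(c+1)$ with $c+1\ge t$. Both are positive. Hence $D>0$ on $[t,\infty)$ and $\tau_1\le1.635$.

*Lower bound.* Take $t=1.63$ and $c=t-1.344$. Then $\mathbb Eh_{t,c}(\theta+Z)=p(t-\theta)$, where

$$p:=\psi_2-2.688\,\psi_1+0.806336\,\Phi .$$

Table I gives $p(1.63)\approx-0.03422$, $p(-2.18)\approx0.001246$ and $p'(-2.18)/p(-2.18)\approx0.729$. Choose $u\in I$ with $\eta(u)$ equal to this last ratio. Put $s:=3.81+u$, $\lambda:=-p(-2.18)/w(u)>0$ and

$$H(\theta):=p(t-\theta)+\lambda w(s-\theta)=\mathbb E\,(h_{t,c}+\lambda h_{s,s-1})(\theta+Z).$$

This function has a double zero at $3.81$, is positive near $-\infty$, and satisfies

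$$H(0)\le-0.0342+0.00125\cdot\frac{7.757}{0.2875}<0 .$$

The integrand has at most three sign changes, as in the proof of Lemma 8. Hence the only other zero of $H$ is negative, and $H\le0$ on $[0,\infty)$. For all $\delta,N>0$,

$$D(t)+\lambda D(s)\le H(0)+NH(\delta)<0 .$$

So no triple with first coordinate at most $1.63$ is feasible. The infimum is attained by Lemma 8, and thus $\tau_1>1.63$.

## 6 Conclusions

The guarantee of the Wald MCS is governed by the covariance structure. With independent or exchangeable Gaussian sample means and known covariance, a given optimum is retained with a probability bounded away from zero, uniformly in the number of alternatives. No such bound holds for the whole solution set. With unrestricted covariance, no elimination rule provides one even for a single optimum.

We leave open the exact guarantee under exchangeable sampling when $\alpha>\alpha_0$, and the analogue of Theorem 6 for other shrinkage estimators.

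## 7 Proofs

*Proof of Proposition 1.* The joint law of $\sqrt n(\widehat{\boldsymbol\mu}-\boldsymbol\mu)$ and the matrices $\widehat{\boldsymbol\Sigma}_{\mathcal M}$ does not depend on $\boldsymbol\mu$. By the Skorokhod representation, we may assume that they converge almost surely to $\boldsymbol\zeta\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma)$ and $\boldsymbol\Sigma_{\mathcal M}$.

Take any sequence $\boldsymbol\mu_n$, and compare the estimated procedure with the Gaussian one applied to $\sqrt n\boldsymbol\mu_n+\boldsymbol\zeta$. Every subsequence has a further subsequence along which all the numbers $\sqrt n(\mu_{n,i}-\mu_{n,j})$ converge in $[-\infty,\infty]$. Along it, each difference of coordinates, and each $W_{\mathcal M}$ with $|\mathcal M|\ge2$, has the same limit in both procedures. This limit is infinite or has a continuous distribution. Almost surely, the two procedures therefore eventually make the same decisions. QED

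*Proof of Theorem 2.* Write $\boldsymbol\Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_m^2)$ and assume $\theta_1=\min_j\theta_j=0$.

First, we prove the lower bound. We have $\mathbb P\{1\in\mathcal M(0)\}=1/2$. By (2), it suffices to show that, conditionally on $\mathcal M(0)=\mathcal M$, the set $\mathcal M$ is accepted with probability at least $1-\alpha$. We may assume $|\mathcal M|\ge2$.

Under this conditioning, the variables $Y_j:=-X_j/\sigma_j$, $j\in\mathcal M$, are independent, with densities proportional to $\varphi(y)e^{-\theta_jy/\sigma_j}$ on $[0,\infty)$. Let $\mathbf e$ be the unit vector proportional to $(1/\sigma_j)_{j\in\mathcal M}$, and obtain $\widetilde{\mathbf Y}$ from $\mathbf Y$ by attaching independent random signs. Since $\mathbf e$ and $\mathbf Y$ are nonnegative, (1) gives

$$W_{\mathcal M}=\|\mathbf Y\|^2-(\mathbf e'\mathbf Y)^2\le\|\widetilde{\mathbf Y}\|^2-(\mathbf e'\widetilde{\mathbf Y})^2 .$$

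The cylinder $A:=\{\mathbf y:\|\mathbf y\|^2-(\mathbf e'\mathbf y)^2\le q_{|\mathcal M|-1}\}$ is symmetric and convex, and its standard Gaussian measure is $\Gamma(A)=1-\alpha$. As $\theta_j\ge0$, each $e^{-\theta_j|y|/\sigma_j}$ is a mixture of indicators of symmetric intervals. The law of $\widetilde{\mathbf Y}$ is thus a mixture of the laws $\Gamma(\cdot\mid B)$ over symmetric, possibly unbounded, boxes $B$.

The Gaussian correlation inequality states that $\Gamma(A\cap B)\ge\Gamma(A)\Gamma(B)$ for closed symmetric convex sets (Royen, 2014; for comparisons of this type between product measures, see Kanter, 1977). It yields $\mathbb P\{\widetilde{\mathbf Y}\in A\}\ge1-\alpha$, as required.

Second, we show that the bound is sharp. With independent $Z_j$, take

$$X_1=Z_1,\quad X_2=\varepsilon+\varepsilon^2Z_2,\quad X_3=2\varepsilon+\varepsilon^2Z_3,\quad X_j=Z_j/\varepsilon\quad(4\le j\le m),$$

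and put $J:=\{j\ge4:Z_j<0\}$. Let $\varepsilon\to0$. Then $W_{\{2,3\}}\to\infty$, so every set containing both 2 and 3 is eventually rejected. By (2), alternative 1 can then survive only if $Z_1<0$ and one of $J\cup\{1\}$ and $J\cup\{1,2\}$ is accepted. Both statistics are at least $W_{J\cup\{1\}}$, which converges to $Q:=\sum_{j\in J}Z_j^2$. Therefore

$$\limsup_{\varepsilon\to0}\mathbb P\{1\in\widehat{\mathcal M}\}\le\tfrac12\,\mathbb P\{Q\le q_{|J|+1}\}.$$

Given $J$, $Q\sim\chi^2_{|J|}$. By the central limit theorem, the right side tends to $(1-\alpha)/2$ as $m\to\infty$. QED

The proof of Theorem 3 needs two lemmas. The first is the classical variation-diminishing property of the Gaussian kernel (Karlin, 1968). Counting zeros to identify extremal measures is likewise a standard device in moment problems (Karlin and Studden, 1966).

**Lemma 7.** *Let $h$ be piecewise polynomial, with finitely many pieces, and not almost everywhere zero. Put $H(\theta):=\mathbb Eh(\theta+Z)$.*

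*(i) If $h$ has at most $k$ sign changes, then $H$ has at most $k$ zeros, counted with multiplicity.*

*(ii) If $h\le0$ on $(x_0,\infty)$ and $h$ is not almost everywhere zero there, then $H(\theta)<0$ for all large $\theta$. The analogous statements hold with the sign reversed, and at $-\infty$.*

*Proof.* For any $x_0$,

$$e^{\theta^2/2-\theta x_0}H(\theta)=\int h(x)\varphi(x)e^{\theta(x-x_0)}dx .$$

Letting $\theta\to\infty$ gives (ii). If $x_0$ is a point of sign change, differentiating in $\theta$ replaces $h$ by $(x-x_0)h$, which has one sign change fewer. Rolle's theorem and induction give (i). QED

Fix $\kappa\ge1$, write $\tau=\tau_\kappa$, and define

$$h_{r,c}(x):=\big[(x-c)^2-\kappa\big]1\{x\le r\},\qquad w:=\psi_2-2\sqrt\kappa\,\psi_1 .$$

Then $\mathbb Eh_{r,r-\sqrt\kappa}(\theta+Z)=w(r-\theta)$. Given $\delta,N>0$, put $f(x):=\varphi(x)+N\varphi(x-\delta)$ and

$$D(r):=\min_c\int h_{r,c}f=\big(v_{\delta,N}(r)-\kappa\big)\int_{-\infty}^rf,\qquad R(r):=\int h_{r,r-\sqrt\kappa}\,f=w(r)+Nw(r-\delta).$$

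The minimum is attained at the truncated mean $c(r)<r$. Thus $D\le R$ and

$$D'(r)=f(r)\big[(r-c(r))^2-\kappa\big].\tag{3}$$

We record three facts.

**F1.** *The function $w$ has one zero $u_\kappa\ge\sqrt\kappa+\sqrt{\kappa-1}$. It is negative to the left of $u_\kappa$ and positive to the right.*

Indeed, $w(u)=\mathbb E\,\omega_0(u+Z)$ with $\omega_0(y):=y_+(y_+-2\sqrt\kappa)$, which has one sign change. Also $w(1)\le-\varphi(1)<0$ and $w(u)\to\infty$ as $u\to\infty$. So the zero is unique and exceeds 1. At the zero, $2\sqrt\kappa\,u\le2\sqrt\kappa\,\psi_1(u)=\psi_2(u)\le1+u^2$, which gives the bound.

**F2.** *The function $R$ has at most three zeros, counted with multiplicity.*

Indeed, the signs of $\omega_0(y)+N\omega_0(y-\delta)$ form a subsequence of $(-,+)$ on $(0,\delta)$. On $(\delta,\infty)$ this function is a convex quadratic, so its signs form a subsequence of $(+,-,+)$. Lemma 7(i) applies with $k=3$.

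**F3.** *At most one $r$ satisfies $D(r)=D'(r)=0$.*

At such a point, (3) gives $c(r)=r-\sqrt\kappa$. Hence $R(r)=D(r)=0$ and $R'(r)=2\int_{-\infty}^r(r-x-\sqrt\kappa)f(x)\,dx=0$. By F2, $R$ cannot have two double zeros.

The next lemma shows that two thresholds suffice to control all configurations of the means, although $\tau$ was defined using only two-point configurations.

**Lemma 8.** *We have $u_\kappa\le\tau<\infty$, and the infimum defining $\tau$ is attained. Moreover:*

*(i) There are $s>\tau$, $\lambda>0$ and $c_1$, with $(\tau-c_1)^2>\kappa$, such that*

$$\mathbb E\,\big(h_{\tau,c_1}+\lambda h_{s,s-\sqrt\kappa}\big)(\theta+Z)\le0\qquad\text{for all }\theta\ge0 .$$

*(ii) For each $t>\tau$, there are $\delta,N>0$ with $\inf_{r\ge t}v_{\delta,N}(r)>\kappa$.*

*Proof.* First, we prove attainment. For $N=1$ and large $\delta$, $\lim_{r\to\infty}v_{\delta,N}(r)=1+\delta^2/4>\kappa$. So some triple is feasible; call its first coordinate $t_1$. Let $(t,\delta,N)$ be any feasible triple with $t\le t_1$. Since $R(t)\ge D(t)\ge0$, F1 gives $t\ge u_\kappa$.

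The function $v_0(u):=\mathbb V(Z\mid Z\le u)$ is increasing with values in $(0,1)$ (Sampford, 1953). It is the derivative of the positive function $e_0(u):=\mathbb E(u-Z\mid Z\le u)$. Define $p\in(0,1)$ by $p/(1-p)=N\Phi(t-\delta)/\Phi(t)$. The truncated means of the two components differ by $e_0(t)-e_0(t-\delta)$, so the law of total variance gives

$$1\le v_{\delta,N}(t)\le v_0(t_1)+p(1-p)\min\{\delta,e_0(t_1)\}^2 .$$

Hence $\delta$ is bounded away from $0$, and $N\Phi(t-\delta)$ is bounded away from $0$ and $\infty$.

If $\delta\ge t_1$, then $R(\delta)\ge0$, so $N\le(1+\delta^2)/|w(0)|$. Since $(1+\delta^2)\Phi(t_1-\delta)\to0$, $\delta$ is bounded above. The triples under consideration therefore lie in a compact subset of $\mathbb R\times(0,\infty)^2$. Feasibility is a closed condition, so some $(\tau,\delta,N)$ is feasible. Fix it.

Second, we derive first-order conditions. By (3), $D$ is eventually strictly increasing, so $D(\infty)>0$. Let $\mathcal Z:=\{r\ge\tau:D(r)=0\}$. A point of $\mathcal Z$ other than $\tau$ is a local minimum of $D$. By F3, $\mathcal Z$ contains at most one such point.

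We claim that zero is a convex combination of the gradients $\nabla_{(\delta,N)}D(r)$, $r\in\mathcal Z$. Otherwise, including when $\mathcal Z$ is empty, some direction has positive inner product with all of them. A small move of $(\delta,N)$ in that direction increases $D$ on a neighbourhood of $\mathcal Z$ and keeps it positive on the rest of the compact interval $[\tau,\infty]$. Then $D>0$ on $[\tau-\varepsilon,\infty]$ for some $\varepsilon>0$, contradicting the definition of $\tau$.

Let $\lambda_r$ be the weights of this convex combination. Put $h:=\sum_{r\in\mathcal Z}\lambda_rh_{r,c(r)}$ and $H(\theta):=\mathbb Eh(\theta+Z)$. Since $c(r)$ is a minimizer, it may be held fixed when differentiating $D(r)$. The derivatives in $N$ and $\delta$ give $H(\delta)=0$ and $NH'(\delta)=0$. Also $H(0)+NH(\delta)=\sum_r\lambda_rD(r)=0$. Thus

$$H(0)=H(\delta)=H'(\delta)=0.\tag{4}$$

Third, we count signs. A single $h_{r,c}$ has at most two sign changes. By (4) and Lemma 7(i), $\mathcal Z=\{\tau,s\}$ with $s>\tau$, and both weights are positive. We have $D'(s)=0$, so $c(s)=s-\sqrt\kappa$. We also have $D'(\tau)\ge0$, and equality is excluded by F3. Hence $c_1:=c(\tau)$ satisfies $(\tau-c_1)^2>\kappa$.

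On $(-\infty,\tau)$, $h$ is a convex quadratic, so its signs form a subsequence of $(+,-,+)$. On $(\tau,s)$, it is a positive multiple of $(s-x)(s-x-2\sqrt\kappa)$, so its signs form a subsequence of $(+,-)$. It vanishes beyond $s$. Thus $h$ has at most three sign changes, and (4) accounts for all the zeros of $H$ and their multiplicities. By Lemma 7(ii), $H$ is negative at $+\infty$. It does not change sign at the double zero $\delta$, so $H\le0$ on $[0,\infty)$. This proves (i), with $\lambda=\lambda_s/\lambda_\tau$.

At last, $\partial_ND(s)=w(s-\delta)=-w(s)/N<0$, because $R(s)=0$ and $s>u_\kappa$. Given $t>\tau$, a small decrease of $N$ therefore makes $D$ positive on all of $[t,\infty]$. This proves (ii). QED

*Proof of Theorem 3.* Part (i) follows from Lemma 8 and F1, and part (iv) was proved in Section 5. Take $\boldsymbol\Sigma=\mathbf I$ and $\theta_1=\min_j\theta_j=0$, so that $W_{\mathcal M}=\min_c\sum_{j\in\mathcal M}(X_j-c)^2$.

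(ii) Fix $t>\tau$ and take $\delta,N$ from Lemma 8(ii). Let $\ell$ means equal $0$ and $\lfloor N\ell\rfloor$ means equal $\delta$. By the Glivenko–Cantelli argument, for $k=0,1,2$,

$$\sup_r\Big|\frac1\ell\sum_jX_j^k1\{X_j\le r\}-\int_{-\infty}^rx^kf(x)\,dx\Big|\to0$$

in probability as $\ell\to\infty$. Uniformly in $r\ge t$, it follows that $|\mathcal M(r)|\to\infty$ and $W_{\mathcal M(r)}/|\mathcal M(r)|\to v_{\delta,N}(r)$. Since $q_{k-1}/k\to1$, all these sets are rejected with probability tending to one. By (2),

$$\mathbb P\{1\in\widehat{\mathcal M}\}\le\Phi(t)+o(1),\qquad\mathbb P\{\mathcal M^\star\subseteq\widehat{\mathcal M}\}\le\Phi(t)^\ell+o(1).$$

Let $\ell\to\infty$ and then $t\downarrow\tau$.

(iii) We show that the probability of losing alternative 1 with $X_1\le\tau$ is smaller than that of keeping it with $X_1>\tau$. Below, $C$ denotes finite constants and $\gamma$ a positive constant, all depending only on $\kappa$.

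First, we perturb Lemma 8(i). Choose $d_0\in(0,1]$ such that $\tau+d_0<s$ and $(x-c_1)^2>\kappa$ on $[\tau-d_0,\tau+d_0]$. Put

$$g_t:=h_{t,c_1}+\lambda h_{s,s-\sqrt\kappa},\qquad\overline g:=\sup_{|t-\tau|\le d_0}|g_t|,\qquad\omega(\theta):=\mathbb E\,\overline g(\theta+Z)^2 .$$

We claim that, for $\theta\ge0$ and $0\le d\le d_0$,

$$\omega(\theta)\le C\Phi(s-\theta),\qquad\mathbb Eg_{\tau+d}(\theta+Z)\le Cd\,\omega(\theta),\qquad\mathbb Eg_{\tau-d}(\theta+Z)\le-\gamma d\,\omega(\theta).\tag{5}$$

For the first bound, $\overline g(x)^2\le C(1+(s-x)^4)1\{x\le s\}$. The law of $s-\theta-Z$, conditioned to be nonnegative, is stochastically decreasing in $\theta$, so its fourth moment is bounded.

For the second, Lemma 8(i) bounds the left side by $Cd\sup_{x\in[\tau,\tau+d_0]}\varphi(x-\theta)$. Choose a compact interval $I_0\subset(\tau+d_0,s)$ of positive length on which $\overline g$ does not vanish. For $x\in[\tau,\tau+d_0]$ and $y\in I_0$, the ratio $\varphi(x-\theta)/\varphi(y-\theta)$ is decreasing in $\theta$, and hence bounded. So the supremum is at most $C\omega(\theta)$.

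For the third, $g_\tau+\overline g^2/2$ is negative just to the left of $s$ and vanishes beyond $s$. By Lemma 7(ii), there is $\theta_0\ge0$ such that

$$\mathbb Eg_{\tau-d}(\theta+Z)\le\mathbb Eg_\tau(\theta+Z)\le-\omega(\theta)/2\qquad(\theta\ge\theta_0).$$

On $[0,\theta_0]$, $\omega$ is bounded, and Lemma 8(i) gives

$$\mathbb Eg_{\tau-d}(\theta+Z)\le-\int_{\tau-d}^\tau\big[(x-c_1)^2-\kappa\big]\varphi(x-\theta)\,dx\le-d/C .$$

This proves (5).

Second, we bound the conditional probability of elimination. Let $z\ge1$. By the central limit theorem, $\inf_{k\ge2}\mathbb P\{\chi^2_{k-1}>k+z\sqrt k\}>0$. For $\alpha$ at most this infimum,

$$q_{k-1}\ge k+z\sqrt k\qquad\text{for all }k\ge2.\tag{6}$$

Put $V:=\sum_{j\ge2}\omega(\theta_j)$ and $L:=\sqrt{1+V}$. Condition on $X_1=x$, where $x\le\tau+d_0/L$, and set

$$t:=\max\{x,\tau-d_0\},\quad d:=(\tau-t)_+,\quad K:=|\mathcal M(s)|,\quad T:=\sum_{j=1}^mg_t(X_j)+\gamma dV .$$

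If $1\notin\widehat{\mathcal M}$, then (2) shows that both $\mathcal M(t)$ and $\mathcal M(s)$ are rejected. Since $\sum_jh_{r,c}(X_j)\ge W_{\mathcal M(r)}-\kappa|\mathcal M(r)|$, (6) then gives

$$T\ge\lambda z\sqrt K+\gamma dV.\tag{7}$$

By (5), the conditional mean of $T$ is at most $g_t(x)+CL$. Its conditional variance is at most $V$. Therefore

$$\mathbb E(T_+^2\mid X_1=x)\le C(1+x^4)L^2.\tag{8}$$

The conditional mean of $K$ is $\overline K:=1+\sum_{j\ge2}\Phi(s-\theta_j)$, which is at least $L^2/C$ by (5). Its conditional variance is at most $\overline K$. We distinguish two events.

- If $K\ge\overline K/2$, then (7) implies $T\ge L(z+dL)/C$, where we used $d\le1\le zL$. By (8), this has conditional probability at most $C(1+x^4)(z+dL)^{-2}$.
- The event $K<\overline K/2$ has conditional probability at most $4/\overline K\le C/L^2$. Also, (7) implies $T\ge\lambda z$, which has conditional probability at most $C(1+x^4)L^2/z^2$. The geometric mean of these bounds with weights $3/4$ and $1/4$ is at most $C(1+x^4)/(L\sqrt z)$.

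Together,

$$\mathbb P\{1\notin\widehat{\mathcal M}\mid X_1=x\}\le C(1+x^4)\Big[\frac1{(z+dL)^2}+\frac1{L\sqrt z}\Big].\tag{9}$$

Third, we integrate. For $x\le\tau$, $d=\min\{\tau-x,d_0\}$. We have $\int_0^{d_0}(z+yL)^{-2}dy\le1/(zL)$ and $(z+d_0L)^{-2}\le1/(4d_0zL)$. Hence (9) gives

$$\mathbb P\{1\notin\widehat{\mathcal M},\,X_1\le\tau\}\le\frac C{L\sqrt z}.$$

For $\tau<x\le\tau+d_0/L$, the right side of (9) is at most $C/\sqrt z$, which is below $1/2$ for large $z$. Thus

$$\mathbb P\{1\in\widehat{\mathcal M}\}\ge\Phi(\tau)+\frac1L\Big[\frac{d_0\,\varphi(\tau+1)}2-\frac C{\sqrt z}\Big].$$

Choose $z$, depending only on $\kappa$, so large that the bracket is also positive. Let $\alpha_0(\kappa)$ be the infimum preceding (6). For $\alpha\le\alpha_0(\kappa)$, the coverage exceeds $\Phi(\tau)$ for all $m$ and $\boldsymbol\theta$. With (ii), this proves (iii). QED

*Proof of Theorem 5.* Under the rule described in (i), an optimum $i$ belongs to the chosen pair with probability $2/m$. Given the pair $\{i,j\}$, it is lost only if $X_i-X_j$ exceeds $\sqrt{q_1}$ times its standard deviation. This has probability at most $\alpha/2$, so the coverage is at least $(2-\alpha)/m$.

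For the converse, put $\mathbf v:=(1,2,\dots,m)'$ and

$$\boldsymbol\Sigma:=\mathbf v\mathbf v'+\varepsilon^4\mathbf I,\qquad\theta^{(i)}_j:=\varepsilon(j^2-2ij).$$

The unique optimum of $\boldsymbol\theta^{(i)}$ is $i$. Under the corresponding law $\mathbb P_i$, we can write $X_j=\theta^{(i)}_j+jZ+\varepsilon^2Z_j$ with $Z,Z_1,\dots,Z_m$ independent. Let $\varepsilon\to0$.

Every triple of indices supports a vector $\mathbf a$ with $\mathbf a'\mathbf u=\mathbf a'\mathbf v=0$ and $\sum_ja_jj^2=1$. For this vector, $\mathbf a'\mathbf X=\varepsilon+O(\varepsilon^2)$ and $\mathbf a'\boldsymbol\Sigma\mathbf a=\varepsilon^4\|\mathbf a\|^2$. By (1), $W_{\mathcal M}\to\infty$ whenever $|\mathcal M|\ge3$. For every pair, $W_{\mathcal M}\to Z^2$. Whatever the rule, $|\widehat{\mathcal M}|$ is thus eventually 2 if $Z^2<q_1$ and 1 if $Z^2>q_1$. Hence $\mathbb E_1|\widehat{\mathcal M}|\to2-\alpha$.

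Next, $\boldsymbol\theta^{(i)}-\boldsymbol\theta^{(1)}=-2\varepsilon(i-1)\mathbf v$ and $\mathbf v'\boldsymbol\Sigma^{-1}\mathbf v\le1$. So the total variation distance between $\mathbb P_i$ and $\mathbb P_1$ tends to zero, and

$$\sum_{i=1}^m\mathbb P_i\{i\in\widehat{\mathcal M}\}=\mathbb E_1|\widehat{\mathcal M}|+o(1)=2-\alpha+o(1).$$

The smallest term is at most $(2-\alpha)/m+o(1)$, which proves (i).

For small $\varepsilon$, $X_j$ is monotone in $j$. Eliminating the largest mean therefore ends inside $\{1,2\}$ or $\{m-1,m\}$. If $m\ge5$, then $\mathbb P_3\{3\in\widehat{\mathcal M}\}\to0$, which proves (ii). QED

*Proof of Theorem 6.* Fix $\varepsilon\in(0,1)$ and put $k_0:=n+\lceil\varepsilon m\rceil$. We show that $\mathbb P\{|\widehat{\mathcal M}|\ge k_0\}\to0$. This suffices, because symmetry then gives

$$\mathbb P\{1\in\widehat{\mathcal M}\}=\frac{\mathbb E|\widehat{\mathcal M}|}m\le\frac nm+\varepsilon+o(1).$$

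We may assume $k_0\le m$.

Up to a term common to all alternatives, $\sqrt n\,\widehat\mu_i=bZ_i$, where $Z_i:=n^{-1/2}\sum_j\xi_{ij}$. Let $\mathbf r_i\in\mathbb R^n$ contain the centered observations on alternative $i$. The vectors $\mathbf r_i$ are exchangeable and jointly independent of the $Z_i$. We may therefore relabel so that $Z_1<\dots<Z_m$, without changing their joint law or this independence.

Let $\mathbf R_k$ be the matrix with rows $\mathbf r_1',\dots,\mathbf r_k'$, and put $\mathbf G_k:=\mathbf R_k'\mathbf R_k/k$. On the set $\{1,\dots,k\}$, we have $\widehat{\boldsymbol\Sigma}_0=\mathbf R_k\mathbf R_k'/n$. Let $\gamma_k:=\overline\sigma^2\widehat\beta^2/\widehat\delta^2$ be the coefficient of $\mathbf I$ in the estimator. It is almost surely positive for $n\ge3$.

First, we bound $\gamma_k$. Direct computation gives

$$\overline\sigma^2=\frac{\operatorname{tr}\mathbf G_k}n,\qquad\widehat\delta^2=\frac k{n^2}\operatorname{tr}\mathbf G_k^2-\overline\sigma^4,\qquad\widehat\beta^2\le\frac k{n^2}\sum_{j=1}^n[\mathbf G_k]_{jj}^2 .$$

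The matrices $k\mathbf G_k$ increase with $k$, so $\varepsilon\mathbf G_{k_0}\preceq\mathbf G_k\preceq\mathbf G_m/\varepsilon$ for $k_0\le k\le m$. Since $\mathbb E[\mathbf G_m]_{jj}^2\le3(a^2+b^2)^2$, we get $\overline\sigma^2=O_{\mathbb P}(1)$ and $\widehat\beta^2/k=O_{\mathbb P}(1/n)$, uniformly in this range of $k$.

Moreover, $\mathbf G_{k_0}\succeq\overline{\mathbf r}\,\overline{\mathbf r}'$, where $\overline{\mathbf r}$ is the average of $\mathbf r_1,\dots,\mathbf r_{k_0}$, and $\|\overline{\mathbf r}\|^2/n\to a^2$ in probability. With probability tending to one, $\widehat\delta^2/k\ge\varepsilon^2a^4/2$ throughout the range. Hence

$$\max_{k_0\le k\le m}\gamma_k=O_{\mathbb P}(1/n).\tag{10}$$

Second, we bound the statistics. Let $\mathbf e_k$ be the residual of $(Z_1,\dots,Z_k)'$ after projection on $\mathbf u$ and the columns of $\mathbf R_k$. Taking $\mathbf a=\mathbf e_k$ in the estimated version of (1) gives

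$$W_{\{1,\dots,k\}}\ge\frac{b^2\|\mathbf e_k\|^2}{\gamma_k}\ge\frac{b^2\|\mathbf e_{k_0}\|^2}{\gamma_k},\tag{11}$$

because a residual sum of squares cannot decrease when rows are added.

The projection is on the span of $\mathbf u$ and $n-1$ independent standard Gaussian vectors, which are independent of the $Z_i$. By rotation invariance,

$$\|\mathbf e_{k_0}\|^2=B\min_c\sum_{i\le k_0}(Z_i-c)^2,\qquad B\sim\operatorname{Beta}\Big(\frac{k_0-n}2,\frac{n-1}2\Big).$$

The variable $B$ has mean at least $\varepsilon$ and vanishing variance. The minimum is at least the corresponding minimum over $i\le\lceil\varepsilon m\rceil$. The latter, divided by $m$, converges in probability to $\varepsilon\,v_0(\Phi^{-1}(\varepsilon))>0$.

By (10) and (11), $\min_{k_0\le k\le m}W_{\{1,\dots,k\}}/m\to\infty$ in probability. The critical values are at most $q_{m-1}=O(m)$, so all these sets are rejected with probability tending to one. QED
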